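\documentclass[runningheads]{llncs}
\usepackage{graphicx}
\usepackage{amsmath,amssymb}
\newcommand{\Sat}{{\tt Sat}}
\newcommand{\WC}[1]{\ensuremath{\mathrm{W}^{\geq}[#1]}}
\begin{document}
\title{The Exact Complexity of Multi-votes Election Control by Selecting Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exact Complexity of Election Control by Selecting Rules}
\institute{}
\maketitle

\begin{abstract}
In the control problem of Wang, Zhou and Xu, a chair assigns one of $\ell$ rules to each of $t$ layers so that at least $\alpha$ of $n$ voters accept a special candidate. They gave hardness results for a sum-model, a max-model and a min-model. We determine the complexity exactly. For 0/1 satisfactions, we show that in each model every combination of the four parameters is either fixed-parameter tractable or complete for an identified class. Two of these classes are counting versions of W[2] and W[3].
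Our main findings are as follows. 1) With parameter $t$, all three models are equivalent to Maximum Coverage, and the sum-model with $\alpha=n$ is W[2]-complete, even for satisfactions given in binary. 2) With parameter $\alpha$, the min-model is W[3]-complete and the sum-model is W[3]-hard. 3) In the 0/1 sum-model, if all voters can be satisfied, then a fraction $\frac12+\frac1{5\sqrt t}$ can be satisfied in polynomial time. Enlarging the second term by any computable, nondecreasing, unbounded factor is W[1]-hard with parameter $t$.
\end{abstract}

\section{Introduction}

The outcome of an election depends on the rule as well as on the votes. When voters judge the candidates from several viewpoints, called layers, a chair who selects a rule for each layer has a means of control. Wang, Zhou and Xu~\cite{WZX} formalized this as \emph{Multi-votes Election Control By Selecting Rules} ({\sc MECSR}). A voter accepts the chair's candidate if the sum, the maximum or the minimum of her satisfactions over the layers reaches a threshold. They proved that all three models are NP-hard. With the number $t$ of layers as parameter, they proved W[2]-hardness for the sum-model and the max-model, and W[1]-hardness for the min-model. These lower bounds came without matching upper bounds.

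The closest later work we know is that of Elkind, Neoh and Teh~\cite{ENT} on temporal elections. Their egalitarian welfare problem is the sum-model with dichotomous (0/1) satisfactions in which all voters must accept. They show that it is NP-complete, W[2]-hard in $t$ and fixed-parameter tractable (FPT) in the number of voters. They also round a linear program to approximate the least satisfaction, shifted by one. Another special case of the sum-model is {\sc Close to Most Strings}, for which Boucher et al.~\cite{BLLPW} exclude a polynomial-time approximation scheme unless $\mathrm{ZPP}=\mathrm{NP}$.

Two lines of work in parameterized complexity are also relevant. Bonnet, Paschos and Sikora~\cite{BPS} point out that {\sc Maximum Coverage} is not known to lie in any level of the W-hierarchy, and they propose a counting version of the hierarchy. We use two classes in that spirit: $\WC2\supseteq\mathrm W[2]$, for which {\sc Maximum Coverage} is complete, and its analogue $\WC3\supseteq\mathrm W[3]$. Natural W[3]-complete problems are known in databases~\cite{BFS} and constraint satisfaction~\cite{BGP}. Our W[3] results rest on the same pattern of quantifiers.

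In this paper we classify dichotomous {\sc MECSR} for all combinations of its four parameters (Table~\ref{tab}), and we go further in the sum-model.
\begin{enumerate}
\item With parameter $t$, all three models are $\WC2$-complete, and the sum-model with $\alpha=n$ is W[2]-complete. This holds for arbitrary satisfactions in binary. In particular, the lower bound for the min-model rises from W[1] to W[2].
\item With parameter $\alpha$, the min-model is W[1]-complete, W[2]-complete or W[3]-complete according as the number of rules is a constant $\ell\geq2$, a second parameter, or unrestricted. The dichotomous sum-model is $\WC3$-complete.
\item Suppose that all voters can accept in the dichotomous sum-model. Then a fraction $\frac12+\frac1{5\sqrt t}$ can be won in polynomial time. Winning $\frac12+\varepsilon$ is NP-hard for each fixed $\varepsilon\in(0,\frac12)$, even with two rules. Unless $\mathrm{FPT}=\mathrm W[1]$, the order $1/\sqrt t$ is optimal in the sense of Theorem~\ref{sum-gap}.
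\item With satisfactions in unary, the sum-model is $\WC2$-hard with parameter $n$. The known result on {\sc Multidimensional Subset Sum}~\cite{GKO} gives only W[1]-hardness.
\end{enumerate}

The classification also corrects some entries of~\cite{WZX}. The W[2]-hardness claims for parameter $n$ in Theorems~4 and~8 there would imply $\mathrm{FPT}=\mathrm W[2]$. The claims for parameter $\alpha$ in Theorems~3 and~6 there rest on a reduction from {\sc 3-Set Packing}, which is FPT. The claim for the sum-model is nevertheless true by our Theorem~\ref{sum-alpha}, while the max-model is FPT.

Section~2 gives definitions and two tools, Section~3 treats the three models in turn, and Section~4 lists open questions.

\begin{table}[t]
\centering
\caption{Complexity of dichotomous {\sc MECSR} with $n$ voters, $t$ layers, $\ell$ rules and $\alpha$ required acceptances. Every entry other than FPT means \emph{complete} for that class. The rows Max and Min and the column $t$ hold for arbitrary satisfactions. Hardness in the entries marked $*$ is due to~\cite{WZX}. The FPT entries use known methods. Every combination not shown contains $n$, or contains both $t$ and $\ell$, and is therefore FPT.}
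\label{tab}
\renewcommand{\arraystretch}{1.3}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{|c|c|c|c|c|c|c|c|}
\hline
Model & $n$ & $t$ & $\ell$ & $\alpha$ & $\alpha+\ell$ & $\alpha+t$ & Theorems\\
\hline
Sum & FPT & $\WC2$ & para-NP$^*$ & $\WC3$ & $\WC2$ & W[1]$^*$ & \ref{sum-t}, \ref{sum-alpha}, \ref{sum-n}\\
\hline
Max & FPT & $\WC2$ & para-NP$^*$ & FPT & FPT & FPT & \ref{max}\\
\hline
Min & FPT & $\WC2$ & para-NP & W[3] & W[2] & W[1]$^*$ & \ref{min-t}, \ref{min-alpha}\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries}

We write $[a,b]$ for the integers from $a$ to $b$, and $[b]$ for $[1,b]$.

\subsection{Problem Definition}

As in~\cite{WZX}, the votes and the special candidate enter only through a table of satisfactions, which is part of the input.
\begin{quote}
{\bf MECSR}\\
{\bf Input}: Integers $\Sat(i,j,r)\geq0$ for all voters $i\in[n]$, layers $j\in[t]$ and rules $r\in[\ell]$, and integers $d\geq1$ and $\alpha\in[n]$.\\
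{\bf Question}: Is there an assignment $(r_1,\dots,r_t)\in[\ell]^t$ that at least $\alpha$ voters accept?
\end{quote}
Voter $i$ \emph{accepts} in the sum-model if $\sum_j\Sat(i,j,r_j)\geq d$. In the max-model and the min-model, the sum is replaced by the maximum and the minimum. In these two models we may compare every entry with $d$, and so assume that the table is dichotomous and $d=1$. They are then the cases $d=1$ and $d=t$ of the dichotomous sum-model.

We use three conventions in constructions.
\begin{itemize}
\item Each layer may have its own nonempty list of rules. Short lists are padded by repetition.
\item In the dichotomous sum-model, each voter may have her own threshold $d_i$. We can assume $d_i\in[0,t+1]$. Add $t+1$ layers in which the rule is irrelevant, let exactly $t+1-d_i$ of them give voter $i$ the value $1$, and put $d=t+1$.
\item In the general sum-model, a voter can express any integer inequality $\sum_jg_j(r_j)\geq0$. Shift each $g_j$ to be nonnegative, and equalize the thresholds with one extra layer. Two voters express an equation.
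\end{itemize}

\subsection{Parameterized Complexity}

We refer to~\cite{DF} for the basic notions. Parameterized reductions are deterministic many-one fpt-reductions, and $f$ denotes a computable function that may change between occurrences.

The input of $\textsc{MaxWSat}_h$ is a list of $m$ Boolean formulas, a parameter $k$ and an integer $s\geq0$. The question is whether some assignment with exactly $k$ true variables satisfies at least $s$ formulas. For $h=2$, each formula is a disjunction of positive literals; this is {\sc Maximum Coverage}. For $h=3$, each formula is a disjunction of conjunctions of negative literals. We call $s=m$ the \emph{full case}. It is W[$h$]-complete~\cite{DF}. Let $\WC h$ be the class of problems that reduce to $\textsc{MaxWSat}_h$. Then $\mathrm W[h]\subseteq\WC h\subseteq\mathrm{W[P]}$. We also use that weighted satisfiability of CNF formulas with bounded clause length is in W[1]~\cite{DF}.

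It is easier to work with $k$ variables over explicitly given nonempty domains. Let $D=D_1\times\dots\times D_k$. A \emph{box} is a set $B=B_1\times\dots\times B_k$ with $B_i\subseteq D_i$. A \emph{2-test} is the complement of a box, and a \emph{3-test} is a union of listed boxes. Every 2-test is a union of $k$ boxes. The problem $\textsc{Select}_h$, with parameter $k$, asks whether some $x\in D$ lies in at least $s$ of $m$ listed $h$-tests.

\begin{lemma}\label{select}
For $h\in\{2,3\}$, $\textsc{Select}_h$ is $\WC h$-complete, and its full case is $\mathrm W[h]$-complete.
\end{lemma}
\begin{proof}
An additional formula or test can be made \emph{mandatory} by listing it $m+1$ times and raising $s$ by $m+1$. This preserves the full case.

Take an instance of $\textsc{MaxWSat}_h$ with variable set $X$, where $|X|\geq k$, and put $D=X^k$. For $h=2$, a clause $C$ becomes the complement of $(X\setminus C)^k$. Repeated coordinates do no harm, because the clauses are monotone. For $h=3$, a conjunction negating the variables in $C$ becomes the box $(X\setminus C)^k$. We add the mandatory 3-tests $x_i\neq x_{i'}$ for $i\neq i'$.

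Conversely, take a Boolean variable $X_{i,a}$ for each $i\in[k]$ and $a\in D_i$. For $h=2$ the clauses $\bigvee_aX_{i,a}$ are mandatory. For $h=3$ the formulas $\neg X_{i,a}\vee\neg X_{i,a'}$ with $a\neq a'$ are mandatory. In both cases, the admissible assignments of weight $k$ correspond to the points of $D$. A box $B$ is expressed by $\bigwedge_i\bigwedge_{a\notin B_i}\neg X_{i,a}$, and its complement by $\bigvee_i\bigvee_{a\notin B_i}X_{i,a}$. Formulas made constant by an empty conjunction or disjunction are removed, with $s$ adjusted. \qed
\end{proof}

We identify sets with their indicator functions. Splitting according to the first coordinate that leaves a box gives
\begin{equation}\label{split}
1-B=\sum_{i=1}^kB^{(i)},\qquad B^{(i)}=\prod_{j<i}B_j\times(D_i\setminus B_i)\times\prod_{j>i}D_j .
\end{equation}
An \emph{$h$-form} is an explicitly listed sum of terms $\pm T$, where each $T$ is an $h$-test and repetitions are allowed. The constant $1$ and all boxes are $h$-forms for both values of $h$. The next lemma adapts two standard devices of counting complexity, first witnesses and sums of squares.

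\begin{lemma}\label{forms}
Given $h$-forms $F,F_1,\dots,F_q$, each of the following questions is in $\WC h$ with parameter $k$: (a) is $F(x)\geq0$ for some $x$? (b) is $F_1(x)=\dots=F_q(x)=0$ for some $x$?
\end{lemma}
\begin{proof}
(a) We remove the negative terms. If $T=1-B$, then $-T=\sum_i(1-B^{(i)})-k$ by~\eqref{split}. If $T=B^1\cup\dots\cup B^b$, consider the 3-tests
\[
T_c=(D\setminus B^c)\cup B^1\cup\dots\cup B^{c-1}.
\]
The function $1-T_c$ indicates that $B^c$ is the first box containing $x$. Hence $-T=\sum_cT_c-b$. Thus $F$ is a sum of $h$-tests minus a constant, and Lemma~\ref{select} applies.

(b) Boxes are closed under intersection, and so are unions of boxes. Therefore the product of two $h$-forms can be written as an $h$-form in polynomial time. Apply (a) to $-\sum_iF_i^2$. \qed
\end{proof}

\section{Classical and parameterized complexity}

All three models are in NP. They are FPT in $t+\ell$, since there are only $\ell^t$ assignments. The dichotomous sum-model and the max-model are NP-hard for $\ell=2$ by~\cite[Theorems 2 and 7]{WZX}. We now settle the remaining cases.

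\subsection{Complexity with Sum-model}

We begin with the number of layers. The difficulty is the upper bound, because there are many voters and their satisfactions may be exponentially large. The first lemma is a version of the decomposition of a threshold function into exact threshold functions, due to Hansen and Podolskii~\cite{HP}.

\begin{lemma}\label{equations}
Given $w_j:[\ell]\to\mathbb Z_{\geq0}$ and $d\geq1$ in binary, one can compute in polynomial time a list of integer equations $\sum_jg_j(r_j)=0$ such that exactly one of them holds if $\sum_jw_j(r_j)\geq d$, and none holds otherwise.
\end{lemma}
\begin{proof}
Let $L$ be least such that $2^L$ exceeds $d$ and all $w_j(r)$. Put $u_0=2^L-d$, $u_j=w_j(r_j)$, and
\[
E_b=\sum_{j=0}^t\lfloor u_j/2^b\rfloor-2^{L-b}\qquad(b\in[0,L]).
\]
Then $E_0=\sum_jw_j(r_j)-d$, $E_L=-1$, and $\beta_b:=E_b-2E_{b+1}\in[0,t+1]$. In particular, $E_{b+1}\geq0$ implies $E_b\geq0$. So exactly one $b$ satisfies $E_{b+1}<0\leq E_b$ if $E_0\geq0$, and none does otherwise.

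For each $b<L$ and each pair of integers $(e,\beta)$ with $\beta\in[0,t+1]$ and $e<0\leq2e+\beta$, list the equation
\[
(t+2)E_{b+1}+\beta_b=(t+2)e+\beta .
\]
It holds exactly when $(E_{b+1},\beta_b)=(e,\beta)$. It has the required shape once the constants are absorbed into $g_1$. \qed
\end{proof}

The second lemma uses the squaring trick of Abboud, Lewi and Williams~\cite{ALW}. Besides the variables $r_j$, take a variable $y_{jj'}\in[\ell]^2$ for each $(j,j')\in[t]^2$. A point is \emph{consistent} if $y_{jj'}=(r_j,r_{j'})$ for all $j,j'$. The inconsistent points form a union of at most $t^2\ell^2$ boxes, obtained by fixing $r_j$ and $r_{j'}$ and excluding the correct value of $y_{jj'}$.

\begin{lemma}\label{congruence}
Given $g_j:[\ell]\to\mathbb Z$ of total encoding length $N$ and an integer $p\geq2$, one can compute a list of boxes in time $f(t)(Np)^{O(1)}$ such that a consistent point lies in exactly one of them if $p\mid\sum_jg_j(r_j)$, and in none otherwise.
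\end{lemma}
\begin{proof}
Put $m=t^2$ and $q=\lceil p^{1/m}\rceil$, so that $p\leq q^m\leq2^mp$. Let $v_j(r)\in[0,q-1]^m$ be the vector of base-$q$ digits of $g_j(r)\bmod p$. Let $Z$ be the set of vectors $z\in[0,t(q-1)]^m$ with $p\mid\sum_cz_cq^{c-1}$. Then $|Z|\leq(tq)^m\leq f(t)p$, and the congruence holds if and only if $\sum_jv_j(r_j)\in Z$.

Fix $z\in Z$ and put $u_j(r)=tv_j(r)-z$. We have
\[
\sum_jv_j(r_j)=z\iff\Big\|\sum_ju_j(r_j)\Big\|^2=0\iff\sum_{j,j'}\langle u_j(r_j),u_{j'}(r_{j'})\rangle=0 .
\]
Each inner product has absolute value at most $mt^2q^2$. Consider the $t\times t$ integer matrices $\Gamma$ whose entries obey this bound and sum to zero. There are at most $(3mt^2q^2)^m\leq f(t)p^2$ of them. For each $z$ and $\Gamma$, list the box given by
\[
y_{jj'}\in\{(r,r'):\langle u_j(r),u_{j'}(r')\rangle=\Gamma_{jj'}\}\quad\text{for all }j,j'.
\]
A consistent point lies in this box exactly when $z=\sum_jv_j(r_j)$ and $\Gamma$ is the Gram matrix of the vectors $u_j(r_j)$. \qed
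\end{proof}

\begin{theorem}\label{sum-t}
With parameter $t$, {\sc MECSR} with sum-model is $\WC2$-complete, and its restriction to $\alpha=n$ is $\mathrm W[2]$-complete. Both statements hold for dichotomous satisfactions and for arbitrary satisfactions in binary.
\end{theorem}
\begin{proof}
\emph{Hardness.} Given an instance of $\textsc{Select}_2$, let layer $i$ have the rule list $D_i$. Each test $1-B$ becomes a voter, who gets $1$ from rule $a$ in layer $i$ if $a\notin B_i$, and $0$ otherwise. With $d=1$, she accepts exactly the points of her test. Put $\alpha=s$ and use Lemma~\ref{select}.

\emph{Membership for general $\alpha$.} Apply Lemma~\ref{equations} to every voter. This gives $M$ equations, and the number $A$ of accepting voters equals the number of equations that hold. Choose a polynomially bounded $\Lambda$ such that all left-hand sides always have absolute value below $2^\Lambda$. A nonzero left-hand side then has at most $\Lambda$ prime divisors.

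Let $\mathcal P$ consist of the first $Q=M\Lambda+1$ primes; they are polynomially bounded. For an assignment, let $H$ count the pairs of an equation and a prime $p\in\mathcal P$ such that the equation holds modulo $p$. Then
\[
QA\leq H\leq QA+M\Lambda<Q(A+1),
\]
so $A\geq\alpha$ if and only if $H\geq Q\alpha$. By Lemma~\ref{congruence}, $H$ agrees on consistent points with a sum $H'$ of $K$ boxes that is computable in FPT time. Let $I$ be the sum of the boxes that describe the inconsistent points. The 2-form $H'-Q\alpha-KI$ is nonnegative exactly at the consistent points with $A\geq\alpha$. There are $t+t^2$ variables, so Lemma~\ref{forms}(a) applies.

\emph{Membership for $\alpha=n$.} Let $W$ be the maximum of $d$ and all satisfactions. Voter $i$ rejects if and only if
\[
\sum_j\big(W-\Sat(i,j,r_j)\big)\geq tW-d+1.
\]
Apply Lemma~\ref{equations} to these inequalities instead, and define $M$, $\Lambda$ and $\mathcal P$ as before. All voters accept if and only if no equation holds. Since $|\mathcal P|>M\Lambda$, this happens if and only if there is one $p\in\mathcal P$ modulo which no equation holds.

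Add a variable with domain $\mathcal P$. For each $p\in\mathcal P$ and each equation, take the boxes of Lemma~\ref{congruence} and fix the new variable to $p$ in them. We need a point outside these boxes and outside the boxes of inconsistent points. This is the full case of $\textsc{Select}_2$, which is in W[2]. \qed
\end{proof}

Thus it is hard to satisfy all voters. We next determine how many can be satisfied efficiently when satisfying all is possible.

\begin{theorem}\label{sum-gap}
Consider {\sc MECSR} with sum-model and dichotomous satisfactions. Let $\mathrm{opt}$ be the largest fraction of voters who accept a common assignment.
\begin{enumerate}
\item[(a)] If $\mathrm{opt}=1$, an assignment accepted by a fraction at least $\frac12+\frac1{5\sqrt t}$ can be found in deterministic polynomial time.
\item[(b)] For each fixed $\varepsilon\in(0,\frac12)$, it is NP-hard to distinguish $\mathrm{opt}=1$ from $\mathrm{opt}\leq\frac12+\varepsilon$, even if $\ell=2$.
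\item[(c)] Let $g:\mathbb N\to\mathbb N$ be computable, nondecreasing and unbounded, with $g(t)<\sqrt t/2$. With parameter $t$, it is $\mathrm W[1]$-hard to distinguish $\mathrm{opt}=1$ from $\mathrm{opt}\leq\frac12+g(t)/\sqrt t$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) We round the natural relaxation, which is also used in~\cite{ENT}. Find $z_{jr}\geq0$ with $\sum_rz_{jr}=1$ for all $j$ and $\sum_{j,r}z_{jr}\Sat(i,j,r)\geq d$ for all $i$. Choose $r_j=r$ with probability $z_{jr}$, independently for each layer. The satisfaction $S$ of a voter is a sum of $t$ independent Bernoulli variables, and its mean is at least $d$. If $d=t$, she accepts with probability one.

Let $d<t$. Lowering success probabilities cannot increase $\Pr[S\geq d]$, so assume that the mean is exactly $d$. Let $Y$ be binomial with $t$ trials and mean $d$. As $d$ is an integer, two classical inequalities apply:
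\[
\Pr[S\geq d]\geq\Pr[Y\geq d]\geq\tfrac12+\tfrac13\Pr[Y=d].
\]
The first is due to Hoeffding~\cite{Hoe} and the second to Jogdeo and Samuels~\cite{JS}. The standard Stirling estimate gives $\Pr[Y=d]\geq\sqrt{t/(8d(t-d))}\geq1/\sqrt{2t}$. So each voter accepts with probability at least $\frac12+\frac1{5\sqrt t}$. Conditional acceptance probabilities can be computed exactly by dynamic programming. Hence the method of conditional expectations gives a deterministic algorithm.

(b), (c) The two parts share one reduction.

\emph{Step 1: a sparse system.} We use systems of constraints of the form
\[
\textstyle\sum_{u\in c}\eta_{c,u}\,\varphi_{c,u}(x_u)=b_c .
\]
Here $\eta_{c,u}=\pm1$, $b_c$ is an integer vector, and each value of $\varphi_{c,u}$ is zero or a standard unit vector. Every constraint $c$ has at most three variables, and every variable occurs in at most four constraints.

For (b), start from {\sc One-in-Three 3SAT} without negations, which is NP-hard~\cite{GJ}. Take a 0/1 variable for each occurrence of an original variable. Impose $x+x'+x''=1$ for each clause, and $x-x'=0$ for consecutive occurrences of the same variable.

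For (c), start from {\sc Multicolored Clique} with $k$ colors. For each pair of colors take a variable that ranges over the edges between them. For each color, order the $k-1$ variables that involve it. Require consecutive ones to have the same endpoint of that color, with vertices encoded as unit vectors.

In both cases the system is solvable exactly for yes-instances. Let $v$ be its number of variables. A constraint shares variables with at most nine others. So we can greedily divide the constraints into $16$ classes, possibly empty, such that constraints in one class share no variable.

\emph{Step 2: one check.} Let a uniform seed $\omega\in\{0,1\}^\tau$ determine a uniform class $\chi$ and, independently of it, a 0/1 vector $\lambda_c$ for every constraint. We require the bits of all the $\lambda_c$ together to be uniform and 4-wise independent. Logarithmic seed length suffices~\cite{ABI}. Put
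\[
E_\omega(x)=\sum_{c\in\chi}\Big\langle\lambda_c,\ \sum_{u\in c}\eta_{c,u}\varphi_{c,u}(x_u)-b_c\Big\rangle .
\]
If $x$ solves the system, then $E_\omega(x)=0$. Otherwise, with probability at least $1/16$, the class $\chi$ contains a violated constraint. Given such a class, $E_\omega(x)=a_0+\sum_ea_e\xi_e$ with 4-wise independent uniform signs $\xi_e$ and $V:=\sum_ea_e^2>0$. The second moment is $a_0^2+V$, and the fourth is at most $a_0^4+6a_0^2V+3V^2\leq3(a_0^2+V)^2$. By Cauchy--Schwarz, the value is nonzero with probability at least $1/3$. Hence
\begin{equation}\label{detect}
\Pr_\omega[E_\omega(x)\neq0]\geq1/48\quad\text{for every non-solution }x.
\end{equation}

\emph{Step 3: the election.} Take $K$ disjoint copies $x^1,\dots,x^K$ of the variables, where $K$ is chosen below. Each of these $Kv$ variables is a layer, and its values are the rules. Pad the seed so that $2^\tau\geq K$, and fix distinct $\gamma_1,\dots,\gamma_K\in\mathbb F_{2^\tau}$. There is one voter for each $(a,b,\sigma)\in\mathbb F_{2^\tau}^2\times\{\pm1\}^K$. She accepts if
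\[
Z:=\sum_{\kappa=1}^K\sigma_\kappa E_{a+\gamma_\kappa b}(x^\kappa)\geq0 .
\]
For a fixed voter, each layer occurs in at most one constraint that contributes to $Z$. Its contribution therefore has range within $\{0,1\}$ or within $\{-1,0\}$. Adding $1$ in the second case gives dichotomous satisfactions with individual thresholds. After equalizing the thresholds, $K\leq t\leq3Kv$.

If the system is solvable, use a solution in every copy. Then $Z=0$ for all voters, and $\mathrm{opt}=1$.

If it is not, fix any assignment and draw a uniform voter. Let $J$ count the nonzero summands of $Z$. The seeds $a+\gamma_\kappa b$ are uniform and pairwise independent. By~\eqref{detect}, $J$ has mean $\mu\geq K/48$, and its variance is at most $\mu$. Chebyshev's inequality gives $\Pr[J<K/96]\leq192/K$. By the Littlewood--Offord bound of Erd\H os~\cite{Erd}, a sum of $J\geq1$ nonzero numbers with independent uniform signs vanishes with probability at most $\binom J{\lfloor J/2\rfloor}2^{-J}\leq J^{-1/2}$. Since $Z$ is symmetric,
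\[
\Pr[Z\geq0]=\frac12+\frac12\Pr[Z=0]\leq\frac12+\frac{96}K+\frac12\sqrt{\frac{96}K}\leq\frac12+\frac{101}{\sqrt K}.
\]

There are $2^{2\tau+K}$ voters. For (b), take a constant $K\geq(101/\varepsilon)^2$. The reduction is then polynomial and uses two rules. For (c), we have $v=\binom k2$, and we take the least $K$ with $g(K)\geq101\sqrt{3v}$. This is a computable function of $k$, so we have an fpt-reduction. Finally, $g(t)/\sqrt t\geq g(K)/\sqrt{3Kv}\geq101/\sqrt K$. \qed
\end{proof}

We turn to the parameter $\alpha$. The following \emph{selection construction} serves both the sum-model and the min-model. Let $T_1,\dots,T_m$ be 3-tests on $D$, each listing at least one and at most $b$ boxes. Create a voter $(i,a)$ for each $i\in[k]$ and $a\in D_i$, and two kinds of layers.
\begin{itemize}
\item For each $i$ and each pair $a\neq a'$ in $D_i$, there is a \emph{guard layer} with two rules. The first gives $0$ to $(i,a)$, the second gives $0$ to $(i,a')$, and all other values are $1$.
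\item For each test $T_e$, there is a \emph{test layer} with one rule for each box $B$ of $T_e$. This rule gives $(i,a)$ the value $1$ if $a\in B_i$, and $0$ otherwise.
\end{itemize}
Two properties are immediate.
\begin{enumerate}
\item[(P1)] For each $i$, at most one voter $(i,a)$ gets $1$ in all guard layers. For every $x\in D$, the guard layers can be set so that all voters $(i,x_i)$ do.
\item[(P2)] The layer of $T_e$ has a rule giving $1$ to all voters $(i,x_i)$ if and only if $x\in T_e$.
\end{enumerate}

\begin{theorem}\label{sum-alpha}
{\sc MECSR} with sum-model and dichotomous satisfactions is
\begin{enumerate}
\item[(a)] $\WC3$-complete with parameter $\alpha$;
\item[(b)] $\WC2$-complete with parameter $\alpha+\ell$, even if $\ell=2$;
\item[(c)] $\mathrm W[1]$-complete with parameter $\alpha+t$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Hardness in (a) and (b).} Apply the selection construction to an instance of $\textsc{Select}_3$. Add to each test layer a rule \emph{skip}, which gives $1$ to every voter $(i,a)$. Add a counting voter, who gets $1$ from the box rules of test layers and $0$ from all other rules. Her threshold is $s$, while every other voter needs $1$ in all layers. Put $\alpha=k+1$. We claim that some point lies in $s$ tests if and only if $\alpha$ voters can accept.

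``$\Longrightarrow$'': Let $x$ lie in at least $s$ tests. Set the guard layers for $x$. In each test layer choose a box containing $x$ if there is one, and skip otherwise. The voters $(i,x_i)$ and the counting voter accept.

``$\Longleftarrow$'': By (P1), the accepting voters are the counting voter and the voters $(i,x_i)$ for some $x\in D$. At least $s$ test layers are not skipped, and $x$ lies in their tests by (P2).

This proves hardness in (a), using $b+1$ rules. By~\eqref{split}, each 2-test can be replaced by $k$ disjoint boxes without changing any count. So $\textsc{Select}_3$ is $\WC2$-hard already for $b=1$, which proves hardness in (b).

\emph{Membership in (a) and (b).} Assume $d\leq t$. Use variables $x_1,\dots,x_\alpha\in[n]$ for the accepting voters. The \emph{pattern} of rule $r$ in layer $j$ is $(\Sat(x_i,j,r))_{i\in[\alpha]}\in\{0,1\}^\alpha$. For $P\subseteq\{0,1\}^\alpha$, let $T_{j,P}$ be the set of $x$ for which layer $j$ has a rule with pattern in $P$. It is a union of at most $\ell2^\alpha$ boxes, one for each rule and pattern.

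Add a variable $y_\pi\in[0,t]$ for each pattern $\pi$. We want an assignment under which exactly $y_\pi$ layers show pattern $\pi$. This amounts to a perfect matching between the layers and a set containing $y_\pi$ copies of each $\pi$. By Hall's theorem, it exists if and only if
\[
\sum_\pi y_\pi=t\qquad\text{and}\qquad\sum_{\pi\in P}y_\pi\leq\sum_jT_{j,P}(x)\quad\text{for all }P .
\]
Voter $x_i$ then accepts if and only if $\sum_{\pi:\pi_i=1}y_\pi\geq d$.

Turn each inequality into an equation with a slack variable in $[0,t]$. A variable $y\in[0,t]$ equals the sum of the boxes $\{y\geq c\}$ over $c\in[t]$. The $x_i$ are distinct if and only if the sum of the boxes $\{x_i=x_{i'}=a\}$, over $i<i'$ and $a\in[n]$, vanishes. So we are asking for a common zero of 3-forms in $f(\alpha)$ variables. Lemma~\ref{forms}(b) gives (a).

Whether $x\in T_{j,P}$ depends only on the $\alpha$ vectors $(\Sat(x_i,j,r))_{r\in[\ell]}$. Thus $T_{j,P}$ is also a sum of at most $2^{\alpha\ell}$ disjoint boxes. When $\ell$ is a parameter, all our forms can therefore be written as 2-forms in FPT time. This gives (b).

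(c) The reduction in~\cite[Theorem 9]{WZX} shows that the min-model is W[1]-hard with $t=\alpha$, and the min-model is the case $d=t$. For membership, use the variables $x_i$ and $r_j$, and one variable $A$ that ranges over the 0/1 matrices of size $\alpha\times t$ with all row sums at least $d$. The constraints $x_i\neq x_{i'}$ and $A_{ij}=\Sat(x_i,j,r_j)$ have arity at most three. Take a Boolean variable for each value of each variable. Clauses of at most three negative literals forbid two values for one variable, and forbid each tuple that violates a constraint. The solutions correspond to the satisfying assignments of weight $\alpha+t+1$. \qed
\end{proof}

Finally we consider the number of voters. The hardness proof forces many numbers to be equal through their sum and their sum of squares, a device that goes back to Behrend~\cite{Beh}.

\begin{theorem}\label{sum-n}
With parameter $n$, {\sc MECSR} with sum-model is FPT for dichotomous satisfactions. For satisfactions in unary it is $\WC2$-hard, even if $\alpha=n$.
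\end{theorem}
\begin{proof}
The dichotomous case with $\alpha=n$ is FPT by~\cite[Theorem 3.2]{ENT}. For general $\alpha$, apply that result to each set of $\alpha$ voters.

For hardness, take an instance of $\textsc{MaxWSat}_2$ with variable set $[M]$, where $M\geq k$, and clauses $C_1,\dots,C_m\subseteq[M]$. For each $i\in[k]$ there is a layer whose rules are the pairs $(a_i,c_i)\in[M]\times[0,m]$. For each clause $C_e$ there is a layer whose rules are \emph{skip} and the pairs $(i,b_e)\in[k]\times C_e$. Let $J_i$ be the set of clause layers that choose a pair with first entry $i$. We demand that at least $s$ clause layers are not skipped, and that
\[
\sum_{e\in J_i}b_e^{\,h}=c_i\,a_i^{\,h}\qquad\text{for }i\in[k]\text{ and }h\in\{0,1,2\}.
\]
Every demand is additive over the layers. So $6k+1$ voters with polynomially bounded satisfactions express them all.

``$\Longrightarrow$'': Suppose that the variables $a_1,\dots,a_k$ satisfy at least $s$ clauses. Each satisfied clause chooses a pair $(i,a_i)$ with $a_i\in C_e$, and the others skip. Put $c_i=|J_i|$. All demands hold.

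``$\Longleftarrow$'': If the demands hold, then $\sum_{e\in J_i}(b_e-a_i)^2=c_ia_i^2-2c_ia_i^2+c_ia_i^2=0$. Hence $a_i=b_e\in C_e$ for all $e\in J_i$. So $\{a_1,\dots,a_k\}$ satisfies at least $s$ clauses, and it can be padded to size $k$. \qed
\end{proof}

\subsection{Complexity with Max-model}

The max-model is a covering problem. For the parameter $\alpha$ we use color coding~\cite{AYZ}, as Bl\"aser~\cite{Bla} did for partial set cover.

\begin{theorem}\label{max}
{\sc MECSR} with max-model is $\WC2$-complete with parameter $t$. An instance $I$ can be solved in time $2^{O(\alpha)}|I|^{O(1)}$, so the problem is FPT in $\alpha$ and in $n$.
\end{theorem}
\begin{proof}
The first statement follows from Theorem~\ref{sum-t}, whose hardness proof is dichotomous with $d=1$.

For the second, compute $2^{O(\alpha)}n^{O(1)}$ colorings $[n]\to[\alpha]$ such that every set of $\alpha$ voters is colored injectively by one of them~\cite{AYZ}. Fix a coloring. Each rule in each layer gives $1$ to some voters and so covers a set of colors. Going through the layers, compute all sets of colors that can be covered by one rule per layer. There are at most $2^\alpha$ such sets. At least $\alpha$ voters can accept if and only if all colors can be covered for some coloring. \qed
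\end{proof}

\subsection{Complexity with Min-model}

The min-model is FPT in $n$~\cite{WZX}. It is W[1]-complete in $\alpha+t$ by the proof of Theorem~\ref{sum-alpha}(c). For $t$ alone and for $\alpha$ alone, it lies higher.

\begin{theorem}\label{min-t}
{\sc MECSR} with min-model is $\WC2$-complete, and hence $\mathrm W[2]$-hard, with parameter $t$.
\end{theorem}
\begin{proof}
Membership follows from Theorem~\ref{sum-t}. For hardness, take an instance of $\textsc{Select}_2$ and let layer $j$ have the rule list $D_j$. For each test $1-B$ and each $i\in[k]$, create a voter who gets $1$ from rule $a$ in layer $j$ exactly when $a$ is in the $j$-th factor of $B^{(i)}$. She accepts precisely the points of $B^{(i)}$. By~\eqref{split}, the number of voters who accept $x$ equals the number of tests that contain $x$. Put $\alpha=s$. \qed
\end{proof}

\begin{theorem}\label{min-alpha}
{\sc MECSR} with min-model is
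\begin{enumerate}
\item[(a)] $\mathrm W[3]$-complete with parameter $\alpha$;
\item[(b)] $\mathrm W[2]$-complete with parameter $\alpha+\ell$;
\item[(c)] NP-complete, and $\mathrm W[1]$-complete with parameter $\alpha$, for each fixed $\ell\geq2$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Hardness.} Use the selection construction with $\alpha=k$. By (P1) and (P2), $k$ voters can accept if and only if some point lies in all tests. The full case of $\textsc{Select}_3$ gives (a). A 2-test is a union of $k$ boxes, so the full case of $\textsc{Select}_2$ gives (b) with $\ell=\max\{2,k\}$.

For (c), reduce from {\sc Independent Set}. Take a voter for each vertex, and a guard layer for the two endpoints of each edge. A set of voters can accept together if and only if it is independent.

\emph{Membership.} A set of voters can accept together if and only if every layer has a rule giving $1$ to all of them. Equivalently, its indicator vector $X$ satisfies
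\[
\bigwedge_{j\in[t]}\ \bigvee_{r\in[\ell]}\ \bigwedge_{i:\,\Sat(i,j,r)=0}\neg X_i .
\]
Asking for weight $\alpha$ is the full case of $\textsc{MaxWSat}_3$, which gives (a). For fixed $\ell$, distributivity turns the formula into at most $tn^\ell$ clauses of length at most $\ell$. This gives (c).

For (b), use variables $x_1,\dots,x_\alpha\in[n]$. Whether layer $j$ has a suitable rule depends only on the vectors $(\Sat(x_i,j,r))_{r\in[\ell]}$. So the points at which layer $j$ fails form a union of at most $2^{\alpha\ell}$ boxes. We need a point outside all these boxes and outside the boxes $\{x_i=x_{i'}=a\}$ with $i\neq i'$. This is the full case of $\textsc{Select}_2$. \qed
\end{proof}

\section{Conclusion}

We have classified dichotomous {\sc MECSR} for every combination of $n$, $t$, $\ell$ and $\alpha$ in all three models. The models are equivalent when the parameter is the number of layers, but range from FPT to $\WC3$-complete when it is the number of accepting voters. In the dichotomous sum-model, a chair who could win all voters can efficiently win a majority. Unless $\mathrm P=\mathrm{NP}$, no constant fraction above one half can be guaranteed.

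Several questions remain. We do not know whether $\WC h=\mathrm W[h]$; for $h=2$ this asks whether {\sc Maximum Coverage} is in W[2]. For unary satisfactions with parameter $n$, Theorem~\ref{sum-n} is only a lower bound. Finally, like~\cite{WZX}, we allow arbitrary satisfaction tables. It would be useful to know which bounds survive for specific families of voting rules.

\end{document}
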